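# t-SNE below the Fourth-Root Separation: Hubs, Implicit Normalization and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the early exaggeration stage of t-SNE when the similarity matrix is far from block diagonal. We prove that the iterates follow a Laplacian power iteration with vanishing relative error, uniformly over all iterations. We then show that hubs implicitly replace this Laplacian by a doubly stochastic shared-neighbor matrix. The result is an implicit clustering theorem that needs neither a nearly disconnected graph nor early stopping. For $n$ samples from a weakly separated Gaussian mixture in $\mathbb R^p$ and perplexity $n^{5/6}\le K=o(n)$, we determine the limiting fraction of the variance of the map explained by the clusters. It passes from zero to one, with a Gaussian profile, at separation $p^{1/4}(K/n)^{1/12}$. This improves the best published sufficient separation, $\tilde\Omega(p^{1/4})$, by a polynomial factor.

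## 1 Introduction

The t-SNE algorithm of van der Maaten and Hinton (2008) is a standard way to look for clusters in high-dimensional data. Cai and Ma (2022) explained its early exaggeration stage as a power iteration for a graph Laplacian. Their implicit clustering theorem assumes that the graph is close to a disconnected one and that the iteration is stopped early.

For Gaussian mixtures in $\mathbb R^p$, their assumptions call for a mean separation of order $p^{1/2}$. Arora, Hu and Kothari (2018) need only $p^{1/4}$, up to logarithmic factors, and to our knowledge this is still the best published guarantee. Cai and Ma (2022, Section 4.1) asked for the sharp threshold.

The scale $p^{1/4}$ is a natural barrier for these analyses. Below it, within-cluster and between-cluster distances have nearly the same distribution. We show that t-SNE, with Euclidean distances and the usual perplexity calibration, continues to cluster well below this scale, and we locate the point at which it stops.

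### 1.1 Basic Early Exaggeration Algorithm

Given $X_1,\dots,X_n\in\mathbb R^p$, set $p_{i|i}=0$ and

$$p_{j|i}=\frac{\exp(-\|X_i-X_j\|^2/2\tau_i^2)}{\sum_{l\ne i}\exp(-\|X_i-X_l\|^2/2\tau_i^2)},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad P=(p_{ij}).$$

The bandwidths have *perplexity* $K$ if each distribution $p_{\cdot|i}$ has entropy $\log K$. For a map $y_1,\dots,y_n\in\mathbb R^2$, let $q_{ij}$ be proportional to $(1+\|y_i-y_j\|^2)^{-1}$, with $\sum_{i\ne j}q_{ij}=1$. With exaggeration $\alpha$ and step size $h$, the iteration is

$$y_i^{(k+1)}=y_i^{(k)}+h\sum_{j\ne i}S^{(k)}_{ij}\big(y_j^{(k)}-y_i^{(k)}\big),\qquad S^{(k)}_{ij}=\frac{\alpha p_{ij}-q^{(k)}_{ij}}{1+\|y_i^{(k)}-y_j^{(k)}\|^2}.\tag{1}$$

It commutes with translations and preserves the centroid. We therefore place the origin at the centroid, and write $Y^{(k)}\in\mathbb R^{n\times2}$ for the centered map.

Let $C_1,\dots,C_R$ be the true clusters, with $R\ge2$ fixed. Let $\Pi_{\mathcal C}$ replace each entry of a vector by its cluster average. We measure a map by its *explained variance*

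$$\mathrm{EV}(Y)=\|\Pi_{\mathcal C}Y\|_F^2/\|Y\|_F^2 .$$

The statement $\mathrm{EV}\to1$ is the cluster-wise collapse studied by Cai and Ma, with the error measured against the current map rather than the initial one.

### 1.2 Main Results and Our Contribution

**Power iterations.** Theorem 1 bounds the distance between (1) and its linearization nonasymptotically. It contains the power-iteration theorem of Cai and Ma, and it also covers an unbounded number of steps.

**Implicit clustering.** Theorem 5 proves cluster-wise collapse at all sufficiently late iterations. It applies even when the Laplacian eigenvalues satisfy $\lambda_{R+1}/\lambda_2\to1$. Its key hypothesis is that many points are rarely chosen as neighbors, and Theorem 6 gives a converse.

**A sharp threshold.** For a weakly separated Gaussian mixture with separation $\rho$, Theorem 8 shows that at all late iterations

$$\mathrm{EV}(Y^{(k)})=\Phi\left(\frac{3\log(\rho^4/p)+\log(n/K)}{\sqrt{6\log(n/K)}}\right)+o_P(1),$$

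where $\Phi$ is the standard normal distribution function. No stopping rule does better. For two clusters and any fixed $c>0$, the results compare as follows.

| | Sufficient separation | Exaggeration | Points clustered | Converse |
|---|---|---|---|---|
| Cai and Ma | $\rho\gtrsim\max(p,\log n)^{1/2}$ | $\alpha\to\infty$ | in $\ell_2$ norm | no |
| Arora, Hu and Kothari | $\rho=\tilde\Omega(p^{1/4})$ | $\alpha\gg\sqrt n\log n$ | all | no |
| This paper, $K=n^{5/6}$ | $\rho\gg\max(1,\,p^{1/4}n^{-1/72+c})$ | $\alpha\ge12$ | in $\ell_2$ norm; all but $o(n)$ | yes |

Our Gaussian results concern the range $\rho=o(p^{1/4}/\log^2n)$, in which neither earlier guarantee applies.

### 1.3 Related Work

Linderman and Steinerberger (2019) proved that well-separated clusters shrink, and observed the link with spectral clustering. We borrow their convex-combination argument to control the diameter of the map. Böhm, Berens and Kobak (2022) related strong exaggeration to Laplacian eigenmaps. Bergam, Snoeck and Verma (2026) and Li and Mossel (2026) proved limitations of stationary points and minimizers of the t-SNE loss.

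Hubs in high-dimensional neighbor graphs were studied by Radovanović, Nanopoulos and Ivanović (2010). The role of degrees in unnormalized spectral clustering was identified by von Luxburg, Belkin and Bousquet (2008). The shared-neighbor matrix used below appears in Liu, He and Chang (2010) and Yang and Oja (2012). Lu, Corander and Yang (2019) observed that high-degree points crowd the center of a t-SNE plot, and proposed that matrix as a replacement input. We show that hubs make the unmodified algorithm use it already.

Our expansion of this matrix follows the kernel linearization idea of El Karoui (2010). Here the entries of $P$ vary over many orders of magnitude, so we linearize only after averaging over shared neighbors.

### 1.4 Notation and Organization

For symmetric $W$, let $\mathbf L(W)=\operatorname{diag}(W\mathbf 1)-W$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Put $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $H=(\mathbf 1\mathbf 1^\top-I)/(n(n-1))$. Unmarked norms are Euclidean or spectral. The vector $v_{\mathcal S}$ equals $v$ on $\mathcal S$ and zero elsewhere. Constants $c,C>0$ may change between lines, and all limits are as $n\to\infty$.

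Section 2 treats deterministic data, and Section 3 treats Gaussian mixtures. Section 4 discusses the scope of the results. All proofs are in the appendices.

## 2 Analysis of the Early Exaggeration Stage

### 2.1 Power Iterations over an Unbounded Horizon

Define

$$G=I-h\mathbf L(\alpha P-H),\quad a=\alpha(n-1)\lambda_2(\mathbf L(P)),\quad \gamma=\frac{h(a+1)}{n-1},\quad \nu=1-\frac{h(a-1)}{n-1}.$$

Thus $\nu$ is the largest eigenvalue of $G$ on $\mathbf 1^\perp$. We impose a step-size condition.

> **(T1)** $h\big(\alpha\max_i\sum_jp_{ij}+1/n\big)\le1/4$.

**Theorem 1 (Uniform power iterations).** *Assume (T1), and let $r=\max_i\|y_i^{(0)}\|$. Consider either of the following cases:*

1. *$\gamma k\le1$, and $\Delta=r^2$;*
2. *$a\ge3$, $k$ is arbitrary, and $\Delta=r^2n^{2/(a+1)}\log n$.*

*There are absolute constants $c,C$ such that, if $\Delta\le c$, each column $\mathbf y^{(k)}$ of $Y^{(k)}$ satisfies*

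$$\|\mathbf y^{(k)}-G^k\mathbf y^{(0)}\|\le C\Delta\,\nu^k\|\mathbf y^{(0)}\|.$$

The first case contains Theorem 4 of Cai and Ma, whose hypotheses imply (T1), $r\to0$ and $\gamma k\to0$.

It also removes a difficulty in their implicit clustering theorem (their Theorem 7). Their condition (T1.D) forces $h\alpha\|\mathbf L(P)\|\to0$. Their condition (T2.D) asks for a matrix $P^*$ with $R$ components such that $kh\alpha\|\mathbf L(P-P^*)\|\to0$ and the nonzero eigenvalues of $h\alpha\mathbf L(P^*)$ lie in $(\kappa,1)$, for a constant $\kappa>0$. As stated, these are incompatible.

One can replace (T1.D) by (T1) and $kh=o(n)$. Then $\gamma k\to0$ by Weyl's inequality, so Theorem 1 applies. By telescoping, replacing $P$ by $P^*$ changes $G^k$ by $o(1)$. As $k\to\infty$, the resulting matrix approaches the projection on the null space of $\mathbf L(P^*)$, which is their conclusion.

The second case is the one we need. We use it with the following conditions.

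> **(T2)** $\alpha\ge12$.
>
> **(I1)** Before centering, the $y_i^{(0)}$ are independent $N(0,\sigma^2I_2)$ vectors, independent of the data, with $0<\sigma\le n^{-1/2}$.

This range of $\sigma$ includes the scale of the random initialization proposed by Cai and Ma.

**Corollary 2 (Relative error).** *Assume (T1), (T2), (I1) and $\lambda_2(\mathbf L(P))\ge3/(8n)$. Then*

$$\sup_{k\ge0}\frac{\|Y^{(k)}-G^kY^{(0)}\|_F}{\|G^kY^{(0)}\|_F}=O_P(n^{-1/10}\log^2n).$$

### 2.2 Hubs, Implicit Normalization and Implicit Clustering

Let $A_{ij}=p_{j|i}$. Define the in-degrees $d_j=\sum_ip_{j|i}$, the matrix $D=\operatorname{diag}(d_j)$, and the norm $\|v\|_D^2=v^\top Dv$. Put

$$\Omega=D^{-1}A^\top,\qquad T=AD^{-1}A^\top,\qquad M=I-2n\mathbf L(P).$$

The matrix $\Omega$ is row stochastic. The *shared-neighbor matrix* $T$ is positive semidefinite and doubly stochastic. On $\mathbf 1^\perp$, the leading eigenvectors of $G$ are those of $M$.

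**Proposition 3 (Shared-neighbor identity).** *For every $v\in\mathbb R^n$, we have $\|\Omega v\|_D^2=v^\top Tv$ and*

$$v^\top Mv=2v^\top D\Omega v-\|v\|_D^2=v^\top Tv-\|v-\Omega v\|_D^2.\tag{2}$$

The last term in (2) is a penalty weighted by in-degree. It hardly constrains the coordinates of small in-degree. The other coordinates can be adjusted to make it small, and then $M$ behaves like $T$. The following conditions, with parameters $s>0$ and $\varepsilon\in(0,1)$, make this precise.

> **(H1)** There is $T^*=\Pi_{\mathcal C}T^*\Pi_{\mathcal C}\succeq0$ with $\|T^*\|\le s$ and $\|\Pi(T-T^*)\Pi\|\le\varepsilon s$.
>
> **(H2)** Call $\mathcal S=\{j:d_j\le\varepsilon s\}$ the *spokes* and $\mathcal H=\{j:d_j\ge s/\varepsilon\}$ the *hubs*. Each cluster contains at least $cn$ spokes, and at most $\varepsilon n$ points lie outside $\mathcal S\cup\mathcal H$.

Let $\Pi_{\mathcal S}$ be the orthogonal projection on the zero-sum vectors supported on $\mathcal S$. Let $\mathcal V$ consist of those such vectors that are constant on each $C_r\cap\mathcal S$, and let $\Pi_{\mathcal V}$ be the projection on $\mathcal V$. Put $T^*_{\mathcal S}=\Pi_{\mathcal S}T^*\Pi_{\mathcal S}$, whose range lies in $\mathcal V$. Finally, let $M_+$ be the positive part of $\Pi M\Pi$.

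**Theorem 4 (Implicit normalization).** *Under (H1) and (H2),*
$$\|M_+-T^*_{\mathcal S}\|\le C\varepsilon^{1/4}s.$$

**Theorem 5 (Implicit clustering without early stopping).** *Assume (T1), (T2), (I1), (H1) and (H2), with $\varepsilon\to0$, $s\le1/8$ and $\|T^*_{\mathcal S}\|\ge cs$. If $k_0h\alpha s/(n\log n)\to\infty$, then*

$$\sup_{k\ge k_0}\frac{\|Y^{(k)}-\Pi_{\mathcal V}Y^{(k)}\|_F}{\|Y^{(k)}\|_F}\xrightarrow{P}0 .$$

On the scale of the map, the spokes of each cluster collapse to one point and the remaining points collapse to the centroid. If almost all points are spokes, then $\mathrm{EV}\to1$.

The signal $s$ may tend to zero. In that case (2), applied on $\mathbf 1^\perp$ and to zero-sum vectors supported on $\mathcal S$, shows that both $\lambda_2(\mathbf L(P))$ and $\lambda_{R+1}(\mathbf L(P))$ equal $(1+o(1))/(2n)$. By Weyl's inequality, no $P^*$ with $R$ components then satisfies $\|\mathbf L(P-P^*)\|\ll\lambda_{R+1}(\mathbf L(P^*))$. So Theorem 5 covers data outside the perturbative framework of Cai and Ma.

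### 2.3 Necessity of Small In-Degrees

**Theorem 6 (Converse).** *Assume (T1), (T2) and (I1). Suppose that $\|\Pi T\Pi\|\le\bar s\le1/4$ and $|\{j:d_j\le\bar s\}|\to\infty$. Then, for any $u_n\to\infty$,*

$$\sup_{k\ge0}\mathrm{EV}(Y^{(k)})\le\max_r\frac{|\{j\in C_r:d_j\le u_n\bar s\}|}{|C_r|}+o_P(1).$$

## 3 Application: Visualizing Weakly Separated Gaussian Mixtures

Let $X_i=\mu_{z_i}+W_i$, where the labels $z_i$ have law $(\pi_1,\dots,\pi_R)$, $W_i\sim N(0,\Sigma)$, and all these variables are independent. After a translation, $\sum_r\pi_r\mu_r=0$. Put

$$B=\sum_r\pi_r\mu_r\mu_r^\top,\qquad \rho=\max_{r,r'}\|\mu_r-\mu_{r'}\|,\qquad \ell=\log(n/K).$$

> **(C1)** $\min_r\pi_r\ge c$ and $cI\preceq\Sigma\preceq CI$.
>
> **(C2)** $\rho\to\infty$ and $\rho=o(p^{1/4}/\log^2n)$.
>
> **(C3)** The bandwidths have perplexity $K$, where $n^{5/6}\le K=o(n)$.

There is no upper bound on $p$. Under (C2), the quantity

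$$\epsilon_n=\rho^{-1}+\rho^2p^{-1/2}\log^4n+n^{-1/100}$$

tends to zero.

**Proposition 7 (Shared neighbors and in-degrees).** *Under (C1)–(C3), there is a deterministic $t_0\asymp\sqrt{\ell/p}$ such that the following hold, with $s=t_0^2\rho^4$ and $T^*_{ik}=t_0^2\mu_{z_i}^\top B\mu_{z_k}/n$.*

*(a) $\|\Pi(T-T^*)\Pi\|=O_P(\epsilon_ns+n^{-2/9})$.*

*(b) $\max_j|\log d_j+\ell/3-Z_j|=O_P(\epsilon_n)$, where the $Z_j$ are i.i.d. and independent of the labels. Moreover, $Z_1/\sqrt{2\ell/3}\Rightarrow N(0,1)$, and $\log\mathbb Ee^{\lambda Z_1}=\lambda^2\ell/3+O(1)$ for each fixed $\lambda$.*

The average in-degree is one, but a typical in-degree is about $(K/n)^{1/3}$. The signal $s$ is about $\rho^4/p$. The two scales meet at

$$\rho_*=p^{1/4}(K/n)^{1/12}.$$

**Theorem 8 (Sharp threshold).** *Assume (C1)–(C3) and (I1), and let $\alpha\ge12$ and $h\alpha\le\sqrt n$. Suppose that*

$$x_n:=\frac{\log(\rho^4/p)+\ell/3}{\sqrt{2\ell/3}}\longrightarrow x\in[-\infty,\infty].$$

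*Then, with $k_0=\lceil np\log n/(h\alpha\rho^4)\rceil$,*

$$\inf_{k\ge k_0}\mathrm{EV}(Y^{(k)})\xrightarrow{P}\Phi(x)\qquad\text{and}\qquad\sup_{k\ge0}\mathrm{EV}(Y^{(k)})\xrightarrow{P}\Phi(x).$$

Thus the map collapses cluster-wise if and only if $\log(\rho/\rho_*)/\sqrt\ell\to+\infty$. When $x>-\infty$ and $h\alpha=\sqrt n$, at most $n^{5/9+o(1)}$ iterations are needed.

With more than two clusters, $\mathrm{EV}\to1$ does not prevent two clusters from sharing a location. The next condition rules this out.

> **(C4)** The top eigenvalue of $B$ has multiplicity $m$, and its other eigenvalues are at most $(1-c)\|B\|$. An orthonormal basis $V\in\mathbb R^{p\times m}$ of the top eigenspace satisfies $\|V^\top(\mu_r-\mu_{r'})\|\ge c\rho$ for $r\ne r'$.

It holds for any two clusters, with $m=1$. It also holds for equally weighted equidistant means, with $m=R-1$.

**Corollary 9 (Visible clusters).** *In Theorem 8, assume $x=+\infty$ and (C4). If $m\ge2$, assume also that $n^c\max(1,\rho_*)\le\rho\le n^{-c}p^{1/4}$. Then there are random points $\bar y_1,\dots,\bar y_R\in\mathbb R^2$ with*

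$$\frac1n\sum_i\|y_i^{(k_0)}-\bar y_{z_i}\|^2=o_P\Big(\min_{r\ne r'}\|\bar y_r-\bar y_{r'}\|^2\Big).$$

By Markov's inequality, the map is then a $(1-o(1))$-visualization in the sense of Arora, Hu and Kothari.

For example, take $R=2$, $K=n^{5/6}$ and $n\ge p^{19}$. Then every separation allowed by (C2) succeeds, however slowly it diverges. This is information-theoretically optimal. If $\rho$ stays bounded, even a classifier that knows the parameters mislabels a constant fraction of the points.

## 4 Discussion

Hubs are usually regarded as a defect of neighbor graphs. In the early exaggeration stage they equalize the degrees of all other points, and this exposes a signal that degree fluctuations would otherwise hide.

The results have several limitations.

- They are asymptotic and concern iteration (1), without momentum. In Theorem 5 the map shrinks geometrically, so the conclusions describe its shape after rescaling. We make no claim about the embedding stage.
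- The Gaussian theorem requires $K\ge n^{5/6}$. It is sharp at each perplexity in (C3), but we do not claim that the exponent $1/72$ is optimal over all perplexities.
- We cluster all but $o(n)$ points, whereas Arora, Hu and Kothari cluster every point at a larger separation. The polylogarithmic range between (C2) and their condition is not treated.
- The converse concerns explained variance. It does not exclude weaker label information in the map.

## Appendix A. Analysis of the Power Iterations

### A.1 Proof of Theorem 1

We work on $\mathbf 1^\perp$, where $\mathbf L(H)=I/(n-1)$. Put $\bar h=h/(n-1)$ and $N=h\mathbf L(\alpha P+H)$. Then $G=(1+2\bar h)I-N$, and the smallest eigenvalue of $N$ is $\gamma$. By (T1) and Gershgorin's theorem, $\|N\|\le1/2$. Hence the spectrum of $G$ lies in $[1/2,\nu]$, and $\nu\le3/2$.

**Linearization.** Let $\eta_m$ be the squared diameter of the $m$th map. For $i\ne j$,

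$$\frac{n(n-1)\,q^{(m)}_{ij}}{1+\|y^{(m)}_i-y^{(m)}_j\|^2}\in[(1+\eta_m)^{-2},\,1+\eta_m].\tag{3}$$

Therefore $|S_{ij}^{(m)}-(\alpha p_{ij}-H_{ij})|\le2\eta_m(\alpha p_{ij}+H_{ij})$. Comparing Laplacian quadratic forms gives

$$\mathbf y^{(m+1)}=(G-E_m)\mathbf y^{(m)},\qquad -2\eta_mN\preceq E_m\preceq2\eta_mN.$$

**Energy estimate.** Put $\beta_k=\max_{m<k}\eta_m+\gamma\sum_{m<k}\eta_m$, with $\beta_0=0$, and suppose that $\beta_k\le1/4$. Let $N'=N-\gamma I$ and $\nu_m=\nu+2\eta_m\gamma$. For $m<k$ we have $0\preceq G-E_m\preceq\nu_mI-N'/2$, so

$$\|\mathbf y^{(m+1)}\|^2\le\nu_m^2\|\mathbf y^{(m)}\|^2-\tfrac12\nu_m\,\mathbf y^{(m)\top}N'\mathbf y^{(m)}.$$

Also $\prod_{j<m}\nu_j\le e\nu^m$ for $m\le k$. Dividing by $\prod_{j\le m}\nu_j^2$ and telescoping gives

$$\|\mathbf y^{(m)}\|\le e\nu^m\|\mathbf y^{(0)}\|\quad(m\le k),\qquad\sum_{m<k}\nu^{-2m}\mathbf y^{(m)\top}N'\mathbf y^{(m)}\le C\|\mathbf y^{(0)}\|^2.\tag{4}$$

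Since $N=N'+\gamma I$, it follows that

$$\sum_{m<k}\eta_m\nu^{-2m}\|N^{1/2}\mathbf y^{(m)}\|^2\le C\beta_k\|\mathbf y^{(0)}\|^2.$$

The estimates (4) also hold for the sequence $G^mu$, where $u$ is any unit vector. Hence

$$\sum_{m<k}\eta_m\nu^{-2(k-1-m)}\|N^{1/2}G^{k-1-m}u\|^2\le C\beta_k.$$

Now $\mathbf y^{(k)}-G^k\mathbf y^{(0)}=-\sum_{m<k}G^{k-1-m}E_m\mathbf y^{(m)}$, and $|v^\top E_mv'|\le2\eta_m\|N^{1/2}v\|\|N^{1/2}v'\|$. Testing against $u$ and applying Cauchy–Schwarz gives

$$\|\mathbf y^{(k)}-G^k\mathbf y^{(0)}\|\le C\beta_k\nu^k\|\mathbf y^{(0)}\|.\tag{5}$$

**Diameter.** We show by induction that $\beta_j\le C\Delta\le1/4$ for $j\le k$. Assume this for some $j<k$, and let $r_m=\max_i\|y_i^{(m)}\|$.

By (T1), the attractive part of (1) replaces $y_i^{(m)}$ by a convex combination of the points. By (3) and centering, the repulsive part adds $\bar hy_i^{(m)}$ and an error of norm at most $4\eta_m\bar hr_m$. Thus $r_{m+1}\le(1+2\bar h)r_m$ for $m<j$. Together with (4), this gives

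$$\eta_m\le Cr^2\min\{e^{4\bar hm},\ n\nu^{2m}\}\qquad(m\le j).$$

In case 1, $\bar hm\le\gamma k\le1$, so $\beta_{j+1}\le Cr^2$.

In case 2, use the first bound up to $m_*=\log n/(2\gamma)$ and the second after it. Since $2\bar h(a-1)\ge\gamma$,

$$\eta_m\le Cr^2n^{2/(a+1)}e^{-\gamma(m-m_*)_+}.$$

So $\beta_{j+1}\le C\Delta$ in this case too. The constants do not depend on $j$, which closes the induction. The theorem follows from (5). ∎

### A.2 Proof of Corollary 2

For large $n$ we have $a\ge4$. Also $r^2=O_P(n^{-1}\log n)$, so $\Delta=O_P(n^{-3/5}\log^2n)$ in case 2.

Let $u\perp\mathbf 1$ be a unit eigenvector of $G$ with eigenvalue $\nu$. Then $u^\top Y^{(0)}/\sigma$ is standard Gaussian, while $\|Y^{(0)}\|_F=O_P(\sigma\sqrt n)$. Hence

$$\sup_k\frac{\nu^k\|Y^{(0)}\|_F}{\|G^kY^{(0)}\|_F}\le\frac{\|Y^{(0)}\|_F}{\|u^\top Y^{(0)}\|}=O_P(\sqrt n).\tag{6}$$

Combining (6) with Theorem 1 proves the claim. ∎

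## Appendix B. Analysis of the Shared-Neighbor Matrix

### B.1 Proof of Proposition 3

Since $2nP=A+A^\top$ and $A\mathbf 1=\mathbf 1$, we have $M=A+A^\top-D$. Also $D\Omega=A^\top$ and $\Omega^\top D\Omega=T$. Completing the square gives (2). ∎

In particular, $\|\Pi T\Pi\|\le1/4$ implies $\lambda_2(\mathbf L(P))\ge3/(8n)$. So Corollary 2 applies under the hypotheses of Theorems 5 and 6. We shall also use the following consequence of Cauchy–Schwarz, valid for any index set $\mathcal I$:

$$\|\Pi_{\mathcal C}v_{\mathcal I}\|^2\le\max_r\frac{|\mathcal I\cap C_r|}{|C_r|}\,\|v\|^2.\tag{7}$$

### B.2 Proof of Theorem 4

By (H1), $\|\Pi T\Pi\|\le2s$. By (2), $\|M_+\|\le2s$ as well. Let $\mathcal I$ be the complement of $\mathcal S\cup\mathcal H$.

**Upper bound.** Let $v\perp\mathbf 1$ be a unit vector with $v^\top Mv\ge0$. By (2), $\|v\|_D\le2\|\Omega v\|_D\le2\sqrt{2s}$. Thus $\|v_{\mathcal H}\|^2\le8\varepsilon$, and (7) gives $\|\Pi_{\mathcal C}(v-v_{\mathcal S})\|\le C\sqrt\varepsilon$.

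Since $\mathbf 1^\top v=0$, this implies $|\mathbf 1^\top v_{\mathcal S}|\le C\sqrt{\varepsilon n}$, and hence $\|v_{\mathcal S}-\Pi_{\mathcal S}v\|\le C\sqrt\varepsilon$. So $\|\Pi_{\mathcal C}(v-\Pi_{\mathcal S}v)\|\le C\sqrt\varepsilon$. By (2) and (H1),

$$v^\top Mv\le v^\top Tv\le v^\top T^*_{\mathcal S}v+C\sqrt\varepsilon\,s.\tag{8}$$

**Lower bound.** Let $f\in\mathcal V$ be a unit vector, and put $g=\Omega f$. Then $\|g\|_\infty\le\|f\|_\infty\le C/\sqrt n$ and $\|g\|_D^2\le2s$. The first bound gives $\|g_{\mathcal I}\|^2\le C\varepsilon$, and the second gives $\|g_{\mathcal H}\|^2\le2\varepsilon$.

Set $e=g_{\mathcal S^c}-b\mathbf 1_{\mathcal S}$, with $b$ chosen so that $e\perp\mathbf 1$. Then $|b|\le C\sqrt{\varepsilon/n}$ and $\|e\|\le C\sqrt\varepsilon$. For $v=f+e$,

$$v-\Omega v=(f-g-b\mathbf 1)_{\mathcal S}-\Omega e.$$

The first term has squared $D$-norm at most $C\varepsilon s$, because $d_j\le\varepsilon s$ on $\mathcal S$. The second has squared $D$-norm $e^\top Te\le C\varepsilon s$. By (2) and (H1), $v^\top Mv\ge f^\top T^*f-C\sqrt\varepsilon\,s$. Since $v^\top M_+v\ge v^\top Mv$, we obtain

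$$f^\top M_+f\ge f^\top T^*_{\mathcal S}f-C\sqrt\varepsilon\,s.\tag{9}$$

**Combining the bounds.** If $M_+$ has at least $R$ positive eigenvalues, the span of its top $R$ eigenvectors contains a unit vector orthogonal to $\mathcal V$. By (8), its $R$th largest eigenvalue is then at most $C\sqrt\varepsilon\,s$. So the truncation $M_1$ of $M_+$ to its top $R-1$ eigenvalues satisfies $\|M_+-M_1\|\le C\sqrt\varepsilon\,s$.

Sum (8) over the eigenvectors of $M_1$ with positive eigenvalues, weighted by those eigenvalues. Do the same with (9) and $T^*_{\mathcal S}$. This shows that both $\operatorname{tr}M_1^2$ and $\operatorname{tr}(T^*_{\mathcal S})^2$ are at most $\operatorname{tr}(M_1T^*_{\mathcal S})+C\sqrt\varepsilon\,s^2$. Adding the two inequalities gives $\|M_1-T^*_{\mathcal S}\|_F^2\le C\sqrt\varepsilon\,s^2$. ∎

### B.3 Proof of Theorem 5

On $\mathbf 1^\perp$,

$$G=(1+\bar h)I-\frac{h\alpha}{2n}(I-M).\tag{10}$$

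By Theorem 4, $\|M_+\|\ge cs/2$ for large $n$. Let $Q$ project on the eigenvectors of $M_+$ with eigenvalue at least $\|M_+\|/2$. By (10), for all $k\ge k_0$ and large $n$,

$$\|(\Pi-Q)G^k\|\le\nu^k\exp(-c'kh\alpha s/n)\le\nu^k/n.$$

By (6), this part of $G^kY^{(0)}$ is negligible, uniformly over $k\ge k_0$.

Any $v$ in the range of $Q$ can be written as $M_+v'$ with $\|v'\|\le C\|v\|/s$. Since $T^*_{\mathcal S}v'\in\mathcal V$, Theorem 4 puts $v$ within $C\varepsilon^{1/4}\|v\|$ of $\mathcal V$. This proves the claim for $G^kY^{(0)}$, and Corollary 2 transfers it to $Y^{(k)}$. ∎

### B.4 Proof of Theorem 6

For a unit vector $v\perp\mathbf 1$, (2) gives

$$\big|v^\top Mv+\|v\|_D^2\big|\le2\sqrt{\bar s}\,\|v\|_D.\tag{11}$$

Let $Q$ project on the eigenvectors of $M$ in $\mathbf 1^\perp$ with eigenvalue at least $-3\bar s$, and let $n_0$ be its rank. By (11), every zero-sum unit vector supported on $\{j:d_j\le\bar s\}$ has $v^\top Mv\ge-3\bar s$. The min–max principle therefore gives $n_0\to\infty$.

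For a unit vector $v$ in the range of $Q$, (11) gives $\|v\|_D\le3\sqrt{\bar s}$. Its restriction to $\{j:d_j>u_n\bar s\}$ thus has norm at most $3/\sqrt{u_n}$. Let $\phi_n$ be the maximum in the theorem. By (7),

$$\|\Pi_{\mathcal C}Q\|\le\sqrt{\phi_n}+3/\sqrt{u_n}.$$

Let $v_1,\dots,v_{n-1}$ be orthonormal eigenvectors of $G$ in $\mathbf 1^\perp$, with eigenvalues $g_1\ge\dots\ge g_{n-1}>0$. The row vectors $\xi_j=v_j^\top Y^{(0)}/\sigma$ are independent standard Gaussians. The sums $U_j=\sum_{n_0<i\le j}\Pi_{\mathcal C}v_i\xi_i$ form a martingale with $\mathbb E\|U_{n-1}\|_F^2\le2R$. By Doob's inequality, $\max_j\|U_j\|_F=O_P(1)$.

Summation by parts gives, simultaneously for all $k$,

$$\|\Pi_{\mathcal C}(\Pi-Q)G^kY^{(0)}\|_F\le\sigma g_{n_0}^k\max_j\|U_j\|_F.$$

On the other hand, $\|G^kY^{(0)}\|_F\ge\sigma g_{n_0}^k\big(\sum_{i\le n_0}\|\xi_i\|^2\big)^{1/2}$. Therefore

$$\sup_k\mathrm{EV}(G^kY^{(0)})^{1/2}\le\sqrt{\phi_n}+3/\sqrt{u_n}+O_P(n_0^{-1/2}).$$

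Corollary 2 completes the proof. ∎

## Appendix C. Analysis of the Gaussian Mixture Model

Write $L=\log n$, $\omega=\rho^2/\sqrt p$ and $\epsilon=\epsilon_n$. For large $n$,

$$1\le\ell\le L/6,\qquad p^{-1/2}\le\omega\le\epsilon L^{-4}.$$

We write $\operatorname{rms}$ for the root mean square over indices $i$, or over pairs $i\ne k$.

### C.1 Proof of Proposition 7

**Step 1: exponential moments.** Put $b(x)=(\operatorname{tr}\Sigma-\|x\|^2)/2$, $g_{ij}=\langle X_i,X_j\rangle+b(X_j)$ and $t_i=\tau_i^{-2}$. Then $p_{j|i}\propto e^{t_ig_{ij}}$.

Let $J_t=(I+t\Sigma)^{-1}$ and $\Sigma_t=\Sigma J_t$. For a fresh sample $X$ and small $|t|$, Gaussian integration gives

$$\Psi(u,t):=\log\mathbb Ee^{\langle u,X\rangle+tb(X)}=\psi(t)+\tfrac12u^\top\Sigma_tu+\chi(v(u,t)),\tag{12}$$

where

$$\psi(t)=\tfrac12\big[t\operatorname{tr}\Sigma-\log\det(I+t\Sigma)\big],\quad\chi(v)=\log\sum_r\pi_re^{v_r},\quad v_r(u,t)=(u-t\mu_r/2)^\top J_t\mu_r.$$

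Put $\Lambda(t)=\psi(t)+\frac12t^2\operatorname{tr}(\Sigma_t\Sigma)$. Then $t\Lambda'(t)-\Lambda(t)=\frac34t^2\operatorname{tr}(\Sigma^2)(1+O(t))$. Define $t_0$ as the smallest positive solution of

$$t\Lambda'(t)-\Lambda(t)=\log\frac{n-1}K,$$

and put $\theta=t_0\rho^2=\sqrt s$. Then

$$t_0^2\operatorname{tr}\Sigma^2=\tfrac43\ell+O(\epsilon),\qquad t_0\le\theta\asymp\sqrt\ell\,\omega\lesssim\epsilon L^{-7/2}.$$

Let $U$ range over the five matrices $I$, $\Sigma$, $\Sigma^2$, $\Sigma_{t_0}$ and $U_0=\Sigma_{t_0}-t_0\Sigma_{t_0}^2$. Call a point $x$ *typical* if, for all such $U$ and all $r$,

$$|x^\top Ux-\operatorname{tr}(U\Sigma)|\le C\sqrt{pL},\qquad|\langle x,\mu_r\rangle|\le C\rho(\rho+\sqrt L).$$

Call a pair $(x,x')$ typical if both points are typical and $|x^\top Ux'|\le C\sqrt{pL}$ for all such $U$. By the tail bounds for Gaussian linear and quadratic forms, all pairs $(X_i,X_k)$ with $i\ne k$ are typical with probability tending to one.

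For a typical pair and bounded real $c_0,c_1,c_2$, (12) gives

$$\Psi\big(t_0(c_1x+c_2x'),\,c_0t_0\big)=\frac\ell3\,(c_0^2+2c_1^2+2c_2^2)+O(\epsilon).\tag{13}$$

Indeed, the errors from the first two terms of (12) are $O(t_0\ell+t_0^2\sqrt{pL})$, and every $v_r$ is $O(\theta\sqrt L)$. When $c_2=0$, only $x$ needs to be typical.

**Step 2: concentration, uniformly in the bandwidths.** Rosenthal's inequality (Rosenthal, 1970) states that independent centered variables satisfy, for $q\ge2$,

$$\mathbb E\Big|\sum_j\xi_j\Big|^q\le C_q\Big[\sum_j\mathbb E|\xi_j|^q+\Big(\sum_j\mathbb E|\xi_j|^2\Big)^{q/2}\Big].$$

Suppose $f_c(X)$ is holomorphic in one or two complex parameters $c$, with $\mathbb E|f_c|^q\le m_q$ on a polydisc of radius $2/L$. Let $F(c)$ be the centered average of $n-O(1)$ independent copies. Let $\zeta$ be the supremum of $|F|+|\nabla F|/L$ on the concentric polydisc of radius $1/L$. Cauchy's formula bounds $\zeta$ by a constant times an average of $|F|$ over the larger polydisc's distinguished boundary. Hence

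$$\mathbb E\zeta^q\lesssim n^{1-q}m_q+(m_2/n)^{q/2}.\tag{14}$$

Condition on a typical $X_i$. Apply (14) to $f_c(X_j)=e^{ct_0g_{ij}-\ell}$ around $c=1$, and call the resulting quantities $F_i$ and $\zeta_i$. By (13), $m_q\lesssim e^{q(q-1)\ell}\le n^{q(q-1)/6}$. The right side of (14) is $O(n^{-2/3})$ for $q=2$ and $O(n^{-25/24})$ for $q=7/2$. Summing over typical points and using Markov's inequality,

$$\operatorname{rms}(\zeta_i)=O_P(n^{-1/3}),\qquad\max_i\zeta_i=O_P(n^{-1/84}).\tag{15}$$

Given a typical $X_j$, the variables $e^{t_0\langle X_i,X_j\rangle-2\ell/3}$ obey the same moment bounds. Therefore, uniformly in $j$,

$$\frac1{n-1}\sum_{i\ne j}e^{t_0\langle X_i,X_j\rangle}=e^{2\ell/3}(1+O_P(\epsilon)).\tag{16}$$

**Step 3: perplexity calibration.** Put

$$\hat\Lambda_i(t)=\log\Big[\frac1{n-1}\sum_{j\ne i}e^{tg_{ij}}\Big],\qquad\Lambda_i(t)=\Psi(tX_i,t).$$

Let $\hat{\mathcal D}_i=t\hat\Lambda_i'-\hat\Lambda_i$ and $\mathcal D_i=t\Lambda_i'-\Lambda_i$. The function $\hat{\mathcal D}_i$ is $\log(n-1)$ minus the entropy of row $i$. Almost surely it is strictly increasing for $t>0$, and $t_i$ is the point where it equals $\log((n-1)/K)$.

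For $0\le t\le2t_0$, the first two derivatives of $v_r(tX_i,t)$ are $O(\rho(\rho+\sqrt L))$ and $O(\rho\sqrt p)$. The last term of (12) therefore contributes

$$O(\rho^4+\rho^2L+\rho\sqrt p)=O(p\epsilon\omega)$$

to $\Lambda_i''$. It vanishes at $t=0$, so it contributes $O(\ell\epsilon\omega)$ to $\mathcal D_i$. It follows that $\Lambda_i''\asymp p$ and

$$\Big|\mathcal D_i(t_0)-\log\frac{n-1}K\Big|\lesssim\ell\Big(\frac{\xi_i}{\sqrt p}+\epsilon\omega\Big),\qquad\xi_i=\frac{|X_i^\top U_0X_i-\operatorname{tr}(U_0\Sigma)|}{\sqrt p}.$$

Here $\mathbb E\xi_i^2=O(1)$ and $\max_i\xi_i=O_P(\sqrt L)$.

On the interval $|t/t_0-1|\le1/L$, we have

$$\hat\Lambda_i-\Lambda_i=\log\big(1+e^{\ell-\Lambda_i}F_i(t/t_0)\big),\qquad\Lambda_i=\ell+O(1),\qquad t\Lambda_i'=O(L).$$

Thus $|\hat{\mathcal D}_i-\mathcal D_i|\lesssim L\zeta_i$ there, while $t_0\mathcal D_i'\asymp\ell$. Put $\delta_i=t_i/t_0-1$. The intermediate value theorem gives

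$$|\delta_i|\lesssim\xi_i/\sqrt p+\epsilon\omega+L\zeta_i,$$

because the right side is $o_P(1/L)$ uniformly in $i$. By (15),

$$\max_i|\delta_i|=O_P(\epsilon L^{-3}),\qquad\operatorname{rms}(\delta_i)=O_P(\epsilon\omega+Ln^{-1/3}).\tag{17}$$

**Step 4: in-degrees.** Typicality gives $|t_0g_{ij}|\lesssim L$. By (13), (15) and (17), uniformly in $i\ne j$,

$$p_{j|i}=\frac{e^{t_0g_{ij}-\ell}}{n-1}\,(1+O_P(\epsilon)).\tag{18}$$

Summing over $i$ and using (16) gives, uniformly in $j$,

$$d_j=w_j(1+O_P(\epsilon)),\qquad w_j:=e^{t_0b(X_j)-\Psi(0,t_0)}.\tag{19}$$

Put $Z_j=t_0b(W_j)$. Then $t_0b(X_j)=Z_j+O(\theta\sqrt L)$ for typical $X_j$, and $\Psi(0,t_0)=\ell/3+O(\epsilon)$. The variable $Z_j$ is a centered sum of $p$ independent chi-squares with comparable weights. Its variance is $2\ell/3+O(\epsilon)$, so Lyapunov's theorem gives asymptotic normality. Finally, $\log\mathbb Ee^{\lambda Z_j}=\psi(\lambda t_0)=\lambda^2\ell/3+O(\epsilon)$. This proves (b).

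**Step 5: averaging over shared neighbors.** Let $\tilde T=A\operatorname{diag}(w_j)^{-1}A^\top$. By (19), $T$ lies between $(1\pm O_P(\epsilon))\tilde T$ in the semidefinite order. Since $\|T^*\|\le s$, it suffices to prove (a) for $\tilde T$.

By (18), with probability tending to one, $\tilde T_{ii}\lesssim n^{-2}\sum_{j\ne i}e^{2t_0g_{ij}-2\ell}/w_j$ for all $i$. Given a typical $X_i$, (13) shows that each summand has mean $O(e^{4\ell/3})$ and second moment $O(e^{26\ell/3})$. Hence

$$\sum_i\tilde T_{ii}^2=O_P\big(n^{-1}e^{8\ell/3}+n^{-2}e^{26\ell/3}\big)=O_P(n^{-5/9}).\tag{20}$$

For $i\ne k$, condition on a typical pair $(X_i,X_k)$. Apply (14) with $q=2$ to $e^{ct_0g_{ij}+c't_0g_{kj}-2\ell}/w_j$ around $c=c'=1$. By (13), $m_2\lesssim e^{10\ell/3}\le n^{5/9}$. The resulting suprema $\zeta_{ik}$ therefore have root mean square $O_P(n^{-2/9})$.

These bounds are uniform in $c$ and $c'$, so we may insert the data-dependent bandwidths. Put $u_i=t_iX_i$ and $t_{ik}=t_i+t_k-t_0$, and define

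$$\Upsilon_{ik}=\Psi(u_i+u_k,t_{ik})-\Psi(u_i,t_i)-\Psi(u_k,t_k)+\Psi(0,t_0).$$

By (13) and (17), $\max_{i\ne k}|\Upsilon_{ik}|=O_P(\epsilon)$. We obtain

$$n\tilde T_{ik}=e^{\Upsilon_{ik}}+O(\zeta_{ik}+\zeta_i+\zeta_k+1/n).\tag{21}$$

**Step 6: expansion of the kernel.** Call an off-diagonal array *negligible* if its largest absolute entry is $O_P(\epsilon)$ and its root mean square is $O_P(\epsilon\theta^2+n^{-2/9})$. By (17), the arrays

$$\ell|\delta_i\delta_k|\qquad\text{and}\qquad\theta\sqrt\ell\,(|\delta_i|+|\delta_k|)$$

are negligible. Hence so is $t_0(|\delta_i|+|\delta_k|)$. We treat the contributions of the three terms of (12) to $\Upsilon_{ik}$ in turn.

*The first term* contributes $O(pt_0^2|\delta_i\delta_k|)$, which is negligible.

*The second term* contributes

$$u_i^\top\Sigma_{t_{ik}}u_k+\tfrac12u_i^\top(\Sigma_{t_{ik}}-\Sigma_{t_i})u_i+\tfrac12u_k^\top(\Sigma_{t_{ik}}-\Sigma_{t_k})u_k.$$

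For $t,t'=O(t_0)$, we have $\Sigma_t-\Sigma_{t'}=-(t-t')(\Sigma^2+O(t_0))$. Typicality and (17) give

$$u_i^\top\Sigma^2u_i=t_0^2\operatorname{tr}\Sigma^3+O(1),\qquad u_i^\top\Sigma^2u_k=O(1),\qquad t_0\|u_i\|^2=O(1).$$

So this contribution equals $\Gamma_{ik}+\kappa_i+\kappa_k+O(t_0(|\delta_i|+|\delta_k|))$, where

$$\Gamma_{ik}=u_i^\top\Sigma_{t_0}u_k,\qquad\kappa_i=-\tfrac12t_0^3\operatorname{tr}(\Sigma^3)\,\delta_i.$$

*For the third term*, write $v^{ik}=v(u_i+u_k,t_{ik})$, $v^i=v(u_i,t_i)$ and $v^0=v(0,t_0)$. Since $\|u_i\|\lesssim\sqrt\ell$ and the derivatives of $J_t$ are bounded,

$$\|v^{ik}-v^i-v^k+v^0\|\lesssim\theta\sqrt\ell\,(|\delta_i|+|\delta_k|).$$

As $\chi$ is Lipschitz, we may replace $v^{ik}$ by $v^i+v^k-v^0$ at negligible cost. Next,

$$v^i_r-v^0_r=t_0\langle\mu_{z_i},\mu_r\rangle+t_0\langle W_i,J_{t_0}\mu_r\rangle+O_P(\epsilon\theta)$$

uniformly in $i$. The first summand is $O(\theta)$. The second has root mean square $O_P(t_0\rho)=O_P(\epsilon\theta)$. All arguments of $\chi$ are $O(\theta\sqrt L)$, and there its Hessian is $\operatorname{diag}(\pi)-\pi\pi^\top+O(\epsilon)$. Writing the second difference as a double integral of the Hessian shows that this contribution is, up to a negligible array,

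$$\Theta_{ik}:=t_0^2\mu_{z_i}^\top B\mu_{z_k}=nT^*_{ik}.$$

We now exponentiate. We have $|\Theta_{ik}|\le\theta^2$ and $|\kappa_i|\lesssim Lt_0|\delta_i|$. For $i\ne k$,

$$|\Gamma_{ik}|\lesssim t_0^2\sqrt{pL}\lesssim t_0L\lesssim\epsilon L^{-5/2}.$$

Thus $|\Gamma_{ik}|^3\lesssim\epsilon t_0^2$. Every product of two of $\Gamma_{ik},\Theta_{ik},\kappa_i,\kappa_k$ is negligible, apart from $\Gamma_{ik}^2$. Put $\tilde X_i=t_0\Sigma_{t_0}^{1/2}X_i$. By (17), the array $\Gamma_{ik}^2-\langle\tilde X_i,\tilde X_k\rangle^2$ is also negligible. Hence, up to a negligible array,

$$e^{\Upsilon_{ik}}=1+\kappa_i+\kappa_k+\Theta_{ik}+\Gamma_{ik}+\tfrac12\langle\tilde X_i,\tilde X_k\rangle^2.\tag{22}$$

**Step 7: spectral norms.** An off-diagonal array divided by $n$ has spectral norm at most the root mean square of the array. Extending the right side of (22) to the diagonal changes its spectral norm, after division by $n$, by $O_P(L^2/n)$. Multiplication by $\Pi$ on both sides removes $1+\kappa_i+\kappa_k$. By (20)–(22), it remains to bound the last two matrices in (22).

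For i.i.d. centered vectors $V_i$, a second-moment bound in Frobenius norm gives

$$\frac1n\big\|(\langle V_i,V_k\rangle)_{i,k}\big\|=\Big\|\frac1n\sum_iV_iV_i^\top\Big\|\le\|\operatorname{Cov}V_1\|+O_P\Big(\sqrt{\mathbb E\|V_1\|^4/n}\Big).$$

First take $V_i=\tilde X_i$. The covariance has norm $O(t_0^2\rho^2)=O(\epsilon\theta^2)$, and the fourth moment is $O(L^2)$. This controls $\Gamma$, since $\Gamma_{ik}=(1+\delta_i)(1+\delta_k)\langle\tilde X_i,\tilde X_k\rangle$.

Next take $V_i=\tilde X_i\otimes\tilde X_i-\mathbb E(\tilde X_i\otimes\tilde X_i)$. Its Gram matrix agrees with $(\langle\tilde X_i,\tilde X_k\rangle^2)_{i,k}$ after multiplication by $\Pi$ on both sides. Every matrix $U$ satisfies $\operatorname{Var}(X^\top UX)\lesssim\rho^4\|U\|_F^2$, so the covariance has norm $O(t_0^4\rho^4)=O(\epsilon\theta^2)$. The fourth moment is $O(L^4)$.

Both matrices therefore contribute $O_P(\epsilon\theta^2+L^2n^{-1/2})$. This proves (a). ∎

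### C.2 Proof of Theorem 8

We apply the results of Section 2 conditionally on the data. By Proposition 7(b), $\sum_jd_j^3=O_P(ne^{2\ell})$, so $\max_jd_j=O_P(n^{4/9})$. Since $\sum_jp_{ij}=(1+d_i)/(2n)$ and $h\alpha\le\sqrt n$, condition (T1) holds with probability tending to one.

Also by Proposition 7(b), within each cluster the empirical distribution function of

$$(\log d_j+\ell/3)\big/\sqrt{2\ell/3}$$

converges uniformly to $\Phi$ in probability. Since $s\asymp\ell\rho^4/p$, we have $(\log s+\ell/3)/\sqrt{2\ell/3}\to x$.

**Lower bound.** Assume $x>-\infty$. Then $s\ge n^{-1/18-o(1)}$, so $n^{-2/9}\le\epsilon s$ for large $n$. Take $\varepsilon=\max(\sqrt\epsilon,1/\ell)$. By Proposition 7(a), (H1) holds with probability tending to one.

Since $\log(1/\varepsilon)=o(\sqrt\ell)$, the fraction of spokes in each cluster tends to $\Phi(x)$. The fraction of points outside $\mathcal S\cup\mathcal H$ tends to zero, and this set shrinks when $\varepsilon$ is increased. We may therefore increase $\varepsilon$, keeping $\varepsilon\to0$, so that (H2) also holds with probability tending to one.

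Let $\mathsf M$ be the matrix with rows $\mu_{z_i}^\top$, and put $\hat B=\mathsf M^\top\Pi_{\mathcal S}\mathsf M/n$. Then $\hat B=\Phi(x)B+o_P(\rho^2)$. The nonzero eigenvalues of $T^*_{\mathcal S}$ are those of $t_0^2B^{1/2}\hat BB^{1/2}$. Since $\|B\|\asymp\rho^2$, we have $\|T^*_{\mathcal S}\|\ge cs$ with probability tending to one.

Moreover, $k_0h\alpha s/(n\log n)\gtrsim\ell\to\infty$, so Theorem 5 applies. For nonzero $f\in\mathcal V$, the ratio $\|\Pi_{\mathcal C}f\|^2/\|f\|^2$ is a weighted average of the numbers $|C_r\cap\mathcal S|/|C_r|$. Hence $\mathrm{EV}(Y^{(k)})\to\Phi(x)$ in probability, uniformly over $k\ge k_0$.

**Upper bound.** Assume $x<\infty$, fix a finite $x'>x$, and put

$$\bar s=\exp\big(-\ell/3+x'\sqrt{2\ell/3}\big).$$

Then $\bar s\to0$, $\bar s/s\to\infty$ and $\bar s\ge n^{-1/18-o(1)}$. By Proposition 7, the hypotheses of Theorem 6 hold with probability tending to one. Taking $u_n=\ell$ gives $\sup_k\mathrm{EV}(Y^{(k)})\le\Phi(x')+o_P(1)$. Now let $x'\downarrow x$.

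Since $0\le\mathrm{EV}\le1$, the two bounds also settle the cases $x=\pm\infty$. ∎

### C.3 Proof of Corollary 9

As $x=+\infty$, we can choose $\varepsilon\to0$ so that, with probability tending to one, (H1) and (H2) hold, $|\mathcal S^c|\le\varepsilon n$, and $\big||C_r|/n-\pi_r\big|\le\varepsilon$ for all $r$.

If $m\ge2$, we can take $\varepsilon=n^{-c'}$ for a small $c'>0$. Indeed, $\epsilon$ is then polynomially small and $s\gtrsim n^{4c}e^{-\ell/3}$. The exponential moment in Proposition 7(b), with $\lambda=c$, gives $\mathbb P(Z_j\ge3cL)\lesssim n^{-2c^2}$.

On this event, $\hat B=B+O(\varepsilon\rho^2)$. Put $\lambda_*=t_0^2\|B\|^2\asymp s$ and $F=\Pi_{\mathcal S}\mathsf MV/\sqrt{n\|B\|}$. Then

$$F^\top F=I_m+O(\varepsilon),\qquad T^*_{\mathcal S}F=\lambda_*F+O(\varepsilon s).$$

By Theorem 4, (C4) and Weyl's inequality, $M_+$ has $m$ eigenvalues equal to $\lambda_*+O(\varepsilon^{1/4}s)$. The others are at most $\lambda_*-c''s$. Let $Q$ project on the top $m$ eigenvectors. The gap and the bound $\|(M_+-\lambda_*I)F\|\lesssim\varepsilon^{1/4}s$ give $\|(I-Q)F\|\to0$. Hence $\|Q-FF^\top\|_F\to0$.

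We have $L\ll k_0h\alpha s/n\lesssim L^2$. By (10), $\|\nu^{-k_0}G^{k_0}(\Pi-Q)\|\le1/n$ for large $n$. On the range of $Q$, the matrix $\nu^{-k_0}G^{k_0}$ is the identity if $m=1$. If $m\ge2$, it is $I+O(\varepsilon^{1/4}L^2)$ there.

In both cases $\|\nu^{-k_0}G^{k_0}\Pi-FF^\top\|_F\to0$. The initialization is Gaussian and independent of the data, so Corollary 2 gives

$$\Big\|\frac{Y^{(k_0)}}{\sigma\nu^{k_0}}-F\Xi\Big\|_F\xrightarrow{P}0,\qquad\Xi=F^\top Y^{(0)}/\sigma.$$

Given the data, the two columns of $\Xi$ are independent $N(0,F^\top F)$ vectors. Let $\bar\mu$ be the average of $\mu_{z_i}$ over $\mathcal S$, and set

$$\bar y_r=\sigma\nu^{k_0}\,\Xi^\top V^\top(\mu_r-\bar\mu)\big/\sqrt{n\|B\|}.$$

For $i\in\mathcal S$, row $i$ of $\sigma\nu^{k_0}F\Xi$ is $\bar y_{z_i}^\top$. Since $|\mathcal S^c|=o(n)$, it follows that

$$\sum_i\|y_i^{(k_0)}-\bar y_{z_i}\|^2=o_P(\sigma^2\nu^{2k_0}).$$

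By (C4), $n\|\bar y_r-\bar y_{r'}\|^2/(\sigma^2\nu^{2k_0})$ is bounded away from zero in probability for each $r\ne r'$. This proves the corollary. ∎
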